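\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_\alpha(Q)}
\newcommand{\Pe}{P_{\mathrm{euc}}}

\title{Kernel Density Estimation on Symmetric Spaces:\\
The Minimax Risk Uniformly in Dimension and Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax $L_2$-risk of density estimation over a Sobolev ball on a symmetric space of non-compact type, for every sample size and every radius, up to an explicit factor that does not depend on the space.
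The geometry enters only through the dimension and the spectral gap.
Whenever the data can reduce the risk by a large factor, a kernel estimator with no tuning parameters attains the minimax risk up to a factor close to $1$, uniformly in dimension, rank and curvature.
On high-dimensional hyperbolic spaces with subexponentially many observations, we find a different exact formula.
\end{abstract}

\tableofcontents

\section{Introduction}

Many data sets take values in curved spaces whose dimension is not small.
The covariance matrix of $m$ signals is a point in a space of dimension $m(m+1)/2$.
A hierarchical network can be embedded in a hyperbolic space \cite{Krioukov}, whose dimension and curvature are then modelling choices.
In such examples, a convergence rate whose constant depends on the space in an unknown way does not tell us how large the risk is, or how many observations are needed before the rate applies.

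Convergence rates on a fixed space are well understood.
They are known for compact manifolds \cite{Hendriks,Pelletier,Klopp} and for spaces with volume doubling \cite{CGKPP}.
Building on work on hyperbolic deconvolution \cite{Huckemann}, Asta \cite{Asta} defined a kernel density estimator (KDE) on a $d$-dimensional symmetric space $\X$ of non-compact type.
The main theorem of that paper gives a risk bound $Cn^{-2\alpha/(2\alpha+d)}$ on the Sobolev ball $\|\Delta^{\alpha/2}f\|^2\leqslant Q$, and \cite{Asta2} gives a lower bound of the same order in $n$.
Neither bound specifies its dependence on $\X$.

More is known in one dimension.
Pinsker's exact asymptotic constant \cite{Pinsker} holds for densities on an interval and on the line \cite{EP,Golubev,Schipper}, and it can be attained adaptively \cite{Golubev,Rigollet,Efromovich}.
For growing dimension, the closest results we know are rates for Nikol'skii classes of densities on $\R^d$ \cite{McDonald} and a Pinsker bound for kernel regression on spheres \cite{Lu}.

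This paper replaces the bounds of \cite{Asta,Asta2} by bounds that hold for all spaces at once.
Let $\rho^2$ be the bottom of the spectrum of $-\Delta$, and let
\begin{equation}\label{W}
W=(nQd^{d/2})^{1/(2\alpha+d)} .
\end{equation}
We show that, for all $\X$, $n$, $Q$ and $\alpha$, the minimax risk $R$ satisfies
\[
\tfrac14\,Q\,(12\max\{\rho,W\})^{-2\alpha}\leqslant R\leqslant 2\,Q\,\max\{\rho,W\}^{-2\alpha}.
\]
We also find $R$ up to a factor close to $1$, with error terms free of $\X$, when $W/\rho$ is small and when $\rho/W+n^{-1/d}$ is small [Theorem \ref{main}].
The second condition holds exactly when some estimator improves on the zero estimator by a large factor [Corollary \ref{cor}].
A data-driven kernel attains the bound without knowledge of $\alpha$ or $Q$ [Theorem \ref{adapt}].
With subexponentially many observations, Pinsker's formula fails on high-dimensional hyperbolic spaces, and we find its replacement [Theorem \ref{hyp}].
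To our knowledge, the uniform statements are new even for $\R^d$.

The main difficulty is the sharp lower bound.
The classical proof adds a random perturbation to a fixed density and shows that the sum stays positive.
This requires a bound on the supremum of the perturbation, and that bound deteriorates with $d$.
We perturb the square root of the density instead.
The resulting products are controlled by a dimension-free triangle inequality for the frequencies of spherical functions.

\section{Preliminaries}
We recall the Euclidean benchmark and the facts we need about symmetric spaces.
We then define the estimators and state the results.

\subsection{Kernel Density Estimation}
On $\R^d$, a KDE multiplies the empirical characteristic function by a filter.
For Sobolev balls, Pinsker's filter is $\ell_h(|\lambda|)$, where
\[
\ell_h(s)=(1-(hs)^\alpha)_+ .
\]
The frequencies $|\lambda|\leqslant s$ have Plancherel measure $\varpi_ds^d$, with $\varpi_d=(4\pi)^{-d/2}/\Gamma(1+d/2)$.
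Minimizing the usual bound on squared bias plus variance gives
\begin{align*}
\Pe&=\min_{h>0}\Big\{Qh^{2\alpha}+\frac1n\int_0^\infty\ell_h(s)^2\,d(\varpi_ds^d)\Big\}\\
&=\frac{2\alpha+d}{d}\,Q\left(\frac{\alpha d\,\varpi_d}{(\alpha+d)(2\alpha+d)\,nQ}\right)^{2\alpha/(2\alpha+d)}.
\end{align*}

\subsection{Symmetric spaces}
Let $\X=\G/\K$, where $\G$ is a connected semisimple Lie group with finite center and no compact factors, and $\K$ is a maximal compact subgroup.
Write $o$ for the base point, $d=\dim\X$, and $\mathfrak g=\mathfrak h\oplus\mathfrak p$ for the Cartan decomposition.
We allow any $\G$-invariant metric.
It comes from an invariant form on $\mathfrak g$ that is positive on $\mathfrak p$ and negative on $\mathfrak h$.
Fix a maximal Abelian subspace $\mathfrak a\subset\mathfrak p$ and positive restricted roots $\Sigma^+$ with multiplicities $m_\beta$, and set
\[
\rho_\X=\frac12\sum_{\beta\in\Sigma^+}m_\beta\beta,\qquad \rho=|\rho_\X| .
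\]
Each unit vector of $\mathfrak p$ is $\K$-conjugate to a vector $A$ in the closed positive chamber.
The polar volume density at distance $r$ in that direction is \cite{GGA}
\begin{equation}\label{polar}
r^{d-1}\prod_{\beta\in\Sigma^+}\Big(\frac{\sinh r\beta(A)}{r\beta(A)}\Big)^{m_\beta}.
\end{equation}

\begin{eg}\label{eg1}
The hyperbolic space $\HH_d$ of curvature $-1$ has $\rho=(d-1)/2$.
The positive definite $(m\times m)$-matrices $S$ of determinant $1$, with metric $\mathrm{tr}\,(S^{-1}dS)^2$, have $d=(m-1)(m+2)/2$ and $\rho^2=m(m^2-1)/48$.
\end{eg}

Let $L=-\Delta$, and let $p_t$ be the kernel of $e^{-tL}$.
It integrates to $1$, and $p_t(o,o)\sim(4\pi t)^{-d/2}$ as $t\to0$.
Since $\X$ is simply connected and non-positively curved, the comparison theorem of \cite{DGM} gives
\begin{equation}\label{heat}
p_t(o,o)\leqslant(4\pi t)^{-d/2}\qquad(t>0).
\end{equation}
We write $\|\cdot\|$ for the $L_2$-norm and $\|f\|_\alpha=\|L^{\alpha/2}f\|$.
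The Sobolev ball $\F$ consists of the probability densities with $\|f\|_\alpha^2\leqslant Q$.
Translates of two fixed functions by elements of $\G$ become orthogonal, in either norm, as the images of $o$ move apart.
This follows by approximating the functions, or their images under $L^{\alpha/2}$, by compactly supported ones.

\subsection{Helgason-Fourier Analysis}
We refer to \cite{GGA,GASS} for the following facts.
The spherical function $\varphi_\lambda$, $\lambda\in\mathfrak a^*$, is positive definite, and
\[
\varphi_\lambda(o)=1,\qquad L\varphi_\lambda=s(\lambda)^2\varphi_\lambda,\qquad s(\lambda)=\sqrt{|\lambda|^2+\rho^2}.
\]
The Helgason-Fourier transform $\mathcal H$ is an isometry for a Plancherel measure proportional to $|c(\lambda)|^{-2}d\lambda\,db$.
It turns convolution with a $\K$-invariant kernel $K$ into multiplication by $\int K\varphi_{-\lambda}$.
Let $\nu$ be the image of the Plancherel measure under $s(\lambda)$, and let $N(s)=\nu[0,s]$.
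The function $N$ is continuous, vanishes on $[0,\rho]$, and increases strictly to infinity afterwards.

If $\ell$ is real and bounded with bounded support, then $\ell(\sqrt L)$ has a real, symmetric, $\G$-invariant kernel $K_\ell$.
The function $K_\ell(o,\cdot)$ is the Plancherel integral of $\ell(s(\lambda))\varphi_\lambda$, and
\begin{equation}\label{diag}
K_\ell(x,x)=\int\ell\,d\nu,\qquad\|K_\ell(\cdot,x)\|^2=\int\ell^2d\nu\qquad(x\in\X).
\end{equation}
From $N(s)\leqslant e^{ts^2}p_t(o,o)$ and (\ref{heat}) with $t=d/(2s^2)$, we get
\begin{equation}\label{Nup}
N(s)\leqslant(s/\sqrt d)^d .
\end{equation}

The next two lemmas are proved in Section \ref{proofs}.
They say that frequencies on $\X$ behave like Euclidean frequencies up to a shift of order $\rho$, whatever the dimension and rank.

\begin{lem}\label{weyl}
For all $s\geqslant0$, $\ \varpi_d(s-3\rho)_+^d\leqslant N(s)\leqslant\varpi_d(s+7\rho)^d$.
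\end{lem}

\begin{lem}\label{product}
Let $\varphi=\varphi_{\lambda_1}\cdots\varphi_{\lambda_j}$ with $j\leqslant3$.
There is a probability measure $\mu$ on $[0,\infty)$ such that, for all $t>0$ and $\alpha>0$,
\[
\int p_t(o,x)\varphi(x)\,dx=\int e^{-ts^2}d\mu(s),\qquad
\int s^{2\alpha}d\mu\leqslant\Big(\sum_is(\lambda_i)+12\lceil\alpha\rceil\rho\Big)^{2\alpha}.
\]
\end{lem}

The measure $\mu$ comes from the classical dual convolution; see \cite{FJK} for rank one.
What we need is the moment bound.

\subsection{$\G$-kernel density estimation}
Let $X_1,\ldots,X_n$ be independent with density $f\in L_2(\X)$.
Following \cite{Asta}, we multiply the Helgason-Fourier transform of the empirical measure by a filter and invert.
For the filter $\ell(s(\lambda))$ this gives
\[
\hat f_\ell=\frac1n\sum_{i=1}^nK_\ell(\cdot,X_i).
\]
The kernel need not be positive or integrable.
By (\ref{diag}),
\begin{equation}\label{risk}
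\E\|\hat f_\ell-f\|^2\leqslant M(\ell,f):=\|f-\ell(\sqrt L)f\|^2+\frac1n\int\ell^2d\nu .
\end{equation}
Since $1-\ell_h(s)\leqslant(hs)^\alpha$, Pinsker's filter with the best bandwidth has risk on $\F$ at most
\[
P=\min_{h>0}\Big\{Qh^{2\alpha}+\frac1n\int\ell_h^2\,d\nu\Big\}.
\]
The expression in braces is a strictly convex function of $h^\alpha$ and tends to infinity at both ends.
Setting its derivative to zero shows that the minimizing $h$ satisfies
\begin{equation}\label{pinsker}
\frac1n\int s^{2\alpha}\frac{\ell_h}{1-\ell_h}\,d\nu=Q,\qquad\frac1n\int\ell_h\,d\nu=P .
\end{equation}

For a data-driven filter we use the penalized blockwise Stein rule \cite{CT,Rigollet}.
We index the blocks by all integers, so that no frequency scale has to be chosen.
For $n\geqslant5$ and $k\in\mathbb Z$, put $\eta_n=1/\log n$ and
\[
I_k=\{s:(1+\eta_n)^k<N(s)\leqslant(1+\eta_n)^{k+1}\}.
\]
Let $Y_k$ be the KDE whose filter is the indicator of $I_k$, and define
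\[
\tilde f=\sum_{k\in\mathbb Z}\Big(1-\frac{(1+\eta_n)\,\nu(I_k)}{n\|Y_k\|^2}\Big)_+Y_k .
\]
The proof of Theorem \ref{adapt} shows that the series converges almost surely in $L_2$.

\subsection{Main theorem}
Let
\[
R=\inf_{\hat f}\sup_{f\in\F}\E\|\hat f-f\|^2,
\]
where the infimum is over all estimators based on $n$ observations.
With $W$ as in (\ref{W}), put
\[
\delta=\rho/W+n^{-1/d}.
\]

\begin{thm}\label{main}
Let $\X$ be a symmetric space of non-compact type, or $\R^d$ with $\rho=0$.
Let $n\geqslant1$ and $\alpha,Q>0$.
\begin{enumerate}
\item[(a)] We always have
\[
\tfrac14\,Q\,(12\max\{\rho,W\})^{-2\alpha}\leqslant R\leqslant P\leqslant2\,Q\,\max\{\rho,W\}^{-2\alpha}.
\]
\item[(b)] For a constant $C_\alpha$ depending only on $\alpha$,
\[
\big(1-C_\alpha\delta^{\alpha/(12\alpha+3)}\big)\Pe\leqslant R\leqslant P\leqslant\big(1+C_\alpha\delta^{\alpha/(12\alpha+3)}\big)\Pe .
\]
\item[(c)] If $W<\rho$, then
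\[
\Big(1-\frac{20\alpha+5}{\log(\rho/W)}\Big)Q\rho^{-2\alpha}\leqslant R\leqslant P\leqslant Q\rho^{-2\alpha}.
\]
\end{enumerate}
\end{thm}

For fixed $\X$ and $Q$, part (a) contains the rates of \cite{Asta,Asta2}.
It also locates the point $W=\rho$ at which those rates begin, namely $nQ=\rho^{2\alpha+d}d^{-d/2}$.

\begin{eg}
Continuing Example \ref{eg1}, the minimax risk on $\HH_d$ is
\[
Q\,\big(d^2+d\,(nQ)^{2/(2\alpha+d)}\big)^{-\alpha}
\]
up to a factor depending only on $\alpha$.
On $\R^d$ the term $d^2$ is absent.
For fixed $Q$ and large $d$, reducing the risk by a large fixed factor therefore takes $e^{O(d)}$ observations on $\R^d$ and $d^{d/2}e^{O(d)}$ observations on $\HH_d$.
\end{eg}

\begin{thm}\label{adapt}
There is an absolute constant $C$ such that, on every space of Theorem \ref{main}, for $n\geqslant5$ and every density $f\in L_2$,
\[
\E\|\tilde f-f\|^2\leqslant\Big(1+\frac C{\log n}\Big)\inf_\ell M(\ell,f)+\frac{C(\log n)^{15}}n\|f\|^2 ,
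\]
where the infimum is over non-increasing $\ell:[0,\infty)\to[0,1]$.
Consequently, for all $\alpha,Q>0$, the risk of $\tilde f$ on $\F$ is at most $(1+C_\alpha/\log n)P$.
\end{thm}

Let $R_0=\sup_{f\in\F}\|f\|^2$ be the maximal risk of the zero estimator.

\begin{cor}\label{cor}
Fix $\alpha$, and let $(\X,n,Q)$ vary along any sequence.
Then $R/R_0\to0$ if and only if $\delta\to0$.
In that case
\[
\sup_{f\in\F}\E\|\tilde f-f\|^2\sim R\sim\Pe .
\]
\end{cor}

With fewer observations a different formula holds.

\begin{thm}\label{hyp}
Fix $\alpha\geqslant1$, and let $\X=\HH_d$ with $d\to\infty$ and $\log n=o(d)$.
Then, uniformly in $Q>0$,
\[
R\sim R_0\sim Q\Big(\rho^2+\frac{\pi e}2W^2\Big)^{-\alpha}.
\]
\end{thm}

The number $\pi e/2$ is familiar from the high-dimensional behavior of the sharp Nash inequality \cite{CL,Beckner}.
By Stirling's formula, $\Pe\sim Q(2\pi W^2/e)^{-\alpha}$ as $d\to\infty$.
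So if $\rho/W\to0$ in Theorem \ref{hyp}, then $R/\Pe\to(2/e)^{2\alpha}$.
Hence the condition $n^{1/d}\to\infty$ implicit in Theorem \ref{main}(b) cannot be weakened to $n\to\infty$.
It also follows that the ratio of the two constants in Theorem \ref{main}(a) must grow exponentially in $\alpha$.

\section{Implementation}
On $\HH_2$, the kernel is a single integral depending on the distance $r$:
\[
K_\ell(r)=\frac1{2\pi}\int_0^\infty\ell\Big(\sqrt{\lambda^2+\tfrac14}\Big)\,P_{-1/2+i\lambda}(\cosh r)\,\lambda\tanh(\pi\lambda)\,d\lambda ,
\]
where $P_{-1/2+i\lambda}$ is the Legendre function.
On $\HH_3$, the Plancherel measure is $\lambda^2d\lambda/(2\pi^2)$ on $\lambda>0$, and $\varphi_\lambda(r)=\sin(\lambda r)/(\lambda\sinh r)$.
For $\alpha=2$ and $h^{-2}=1+b^2$, equation (\ref{pinsker}) and the optimal kernel become
\[
\frac{b^5}{15}+\frac{b^7}{35}=\pi^2nQ,\qquad
K_{\ell_h}(r)=\frac{(3-b^2r^2)\sin br-3br\cos br}{\pi^2(1+b^2)\,r^4\sinh r}.
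\]
The weights in $\tilde f$ require no integration over $\X$, because $\|Y_k\|^2=n^{-2}\sum_{i,j}K_{1_{I_k}}(X_i,X_j)$.

\section{Proofs}\label{proofs}
We prove the geometric lemmas first, then two lower bounds, and then the theorems.
Unless stated otherwise, $C$ denotes a constant depending only on $\alpha$.
On $\R^d$, Lemmas \ref{weyl} and \ref{product} are immediate with $\varphi_\lambda(x)=e^{i\langle\lambda,x\rangle}$, and the other arguments apply unchanged.

\begin{proof}[\bf Proof of Lemma \ref{weyl}]
Put $x_\beta(\lambda)=\langle\lambda,\beta\rangle/|\beta|^2$ and $z_\beta=ix_\beta(\lambda)+m_{\beta/2}/4$, where $m_{\beta/2}=0$ if $\beta/2$ is not a root.
By the Gindikin--Karpelevich formula \cite[Ch.~IV, \S6]{GGA} and the duplication formula, $|c(\lambda)|^{-2}$ is a constant multiple of
\[
D(\lambda)=\prod_{\beta\in\Sigma^+}\left|\frac{\Gamma(z_\beta+m_\beta/2)}{\Gamma(z_\beta)}\right|^2 .
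\]
Consider the positive roots that the reflection in $\beta$ makes negative.
They have positive inner product with $\beta$, they include the positive roots proportional to $\beta$, and their sum with multiplicities is $2x_\beta(\rho_\X)\beta$.
Hence
\begin{equation}\label{rho}
x_\beta(\rho_\X)\geqslant m_\beta/2+m_{\beta/2}/4\geqslant1/2 .
\end{equation}

Let $\Psi=\Gamma'/\Gamma$.
For $\mathrm{Re}\,z>0$, Binet's formula reads
\[
\Psi(z)=\log z-\int_0^\infty\Big(\frac1{1-e^{-t}}-\frac1t\Big)e^{-zt}dt .
\]
The bracket increases from $1/2$ to $1$, so integration by parts gives $|\Psi(z)-\log z|\leqslant1/|z|$.
Using also $\mathrm{Re}\,\Psi(z)\leqslant\mathrm{Re}\,\Psi(z+1)$, we obtain
\[
(|z|-1)_+\leqslant e^{\mathrm{Re}\,\Psi(z)}\leqslant|z|+3 .
\]
Integrate $\mathrm{Re}\,\Psi$ from $z_\beta$ to $z_\beta+m_\beta/2$ and use (\ref{rho}).
With $\Pi(\lambda)=\prod_\beta x_\beta(\lambda)_+^{m_\beta}$, this gives
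\[
\Pi(\lambda-2\rho_\X)\leqslant D(\lambda)\leqslant\Pi(\lambda+7\rho_\X)
\]
on the positive chamber.
The function $\Pi$ is supported on the closed chamber and is homogeneous of degree $d-\dim\mathfrak a$.
The set $\{s(\lambda)\leqslant s\}$ lies between the balls of radii $s-\rho$ and $s$.
Since $|c|^{-2}$ is Weyl invariant, integration gives
\[
a(s-3\rho)_+^d\leqslant N(s)\leqslant a(s+7\rho)^d
\]
with the same constant $a$ on both sides.
Finally, $\int e^{-ts^2}d\nu=p_t(o,o)\sim(4\pi t)^{-d/2}$ as $t\to0$, which forces $a=\varpi_d$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{product}]
Write $\varphi_{\lambda_i}(g)=\langle\pi_i(g)v_i,v_i\rangle$, where $\pi_i$ is unitary and $v_i$ is a smooth, cyclic, $\K$-fixed unit vector.
Then $\varphi(g)=\langle\pi(g)v,v\rangle$ for $\pi=\bigotimes\pi_i$ and $v=\bigotimes v_i$.
By the Bochner--Godement theorem \cite[Ch.~9]{Wolf}, $\varphi$ is a probability mixture of positive definite spherical functions.
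Each of these is a bounded eigenfunction of $L$ with an eigenvalue $s^2\geqslant0$.
Let $\mu$ be the law of $s$.
This gives the first identity.

Let $(A_a)$ and $(B_b)$ be orthonormal bases of $\mathfrak p$ and $\mathfrak h$, the latter for the negative of the invariant form.
Put $\mathcal L=-\sum A_a^2$ and $\mathcal C=-\sum B_b^2$.
The functions $L^k\varphi(g)=\langle\pi(g)\mathcal L^kv,v\rangle$ are bounded.
We may therefore differentiate the first identity $k$ times and let $t\to0$, which gives
\[
\int s^{2k}d\mu=\langle\mathcal L^kv,v\rangle .
\]

For a unit vector $A$ in the closed positive chamber,
\[
\sum_b|[B_b,A]|^2=\sum_\beta m_\beta\beta(A)^2\leqslant\Big(\sum_\beta m_\beta\beta(A)\Big)^2\leqslant4\rho^2 .
\]
By $\K$-invariance, $\mathcal C\leqslant(2\rho)^2$ on $\mathfrak p$.
The triangle inequality for $(\sum_b\|B_bw\|^2)^{1/2}$ then gives $\mathcal C\leqslant(2l\rho)^2$ on $\mathfrak p^{\otimes l}$.

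Let $U_i$ be the span of the vectors $A_{a_1}\cdots A_{a_l}v_i$ with $l\leqslant2k$.
As an $\K$-module it is a quotient of $\bigoplus_{l\leqslant2k}\mathfrak p_{\mathbb C}^{\otimes l}$, so $\mathcal C\leqslant(4k\rho)^2$ on $U_i$.
The Casimir element $\mathcal L-\mathcal C$ is central and acts on $v_i$, hence on $U_i$, as $s(\lambda_i)^2$.
Therefore
\[
\Big(\sum_a\|A_aw\|^2\Big)^{1/2}\leqslant(s(\lambda_i)+4k\rho)\|w\|\qquad(w\in U_i).
\]
By the triangle inequality again, the compression of $\mathcal L$ to $U=\bigotimes U_i$ has norm at most $(\sum_is(\lambda_i)+12k\rho)^2$.
The vectors $v,\mathcal Lv,\ldots,\mathcal L^kv$ all lie in $U$, so
\[
\langle\mathcal L^kv,v\rangle\leqslant\Big(\sum_is(\lambda_i)+12k\rho\Big)^{2k}.
\]
Take $k=\lceil\alpha\rceil$ and apply Jensen's inequality.
\end{proof}

\begin{lem}\label{field}
Let $w\geqslant0$ be bounded with bounded support, and let $\xi$ be a measurable centered Gaussian field with covariance $K_w$.
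Put $\sigma^2=\int w\,d\nu$ and $q=\int s^{2\alpha}w\,d\nu$.
For real $\chi\in L_2$ and $0<\eta\leqslant1$,
\begin{align*}
\E\|\chi\xi\|_\alpha^2&\leqslant(1+\eta/2)\,q\|\chi\|^2+C\eta^{-2\alpha}\sigma^2\|\chi\|_\alpha^2,\\
\E\|\chi\xi^2\|_\alpha^2&\leqslant C\sigma^2\big(q\|\chi\|^2+\sigma^2\|\chi\|_\alpha^2\big).
\end{align*}
\end{lem}

\begin{proof}
Let $m_\chi$ be the $\lambda$-marginal of $|\mathcal H\chi|^2$ times the Plancherel measure.
Let $m_w$ be the $\lambda$-marginal of $w(s(\lambda))$ times the Plancherel measure.
Applying the convolution rule to the kernel $p_tK_w$ gives
\begin{align*}
\E\langle e^{-tL}(\chi\xi),\chi\xi\rangle
&=\iint p_t(x,y)K_w(x,y)\chi(x)\chi(y)\,dx\,dy\\
&=\iint\Big(\int p_t(o,x)\varphi_{-\lambda}(x)\varphi_{\lambda'}(x)\,dx\Big)dm_\chi(\lambda)\,dm_w(\lambda').
\end{align*}
By uniqueness of Laplace transforms, the expected spectral measure of $\chi\xi$ for $\sqrt L$ is the corresponding mixture of the measures $\mu$ of Lemma \ref{product}.
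Since $\rho\leqslant s(\lambda)$,
\[
\E\|\chi\xi\|_\alpha^2\leqslant\iint\big(s(\lambda')+Cs(\lambda)\big)^{2\alpha}dm_\chi(\lambda)\,dm_w(\lambda').
\]
The first bound follows from $(a+b)^{2\alpha}\leqslant(1+\eta/2)a^{2\alpha}+C\eta^{-2\alpha}b^{2\alpha}$.

For the second, $\E\,\xi(x)^2\xi(y)^2=\sigma^4+2K_w(x,y)^2$.
The same argument with three spherical functions gives
\[
\E\|\chi\xi^2\|_\alpha^2\leqslant\sigma^4\|\chi\|_\alpha^2+2\iiint\big(s(\lambda')+s(\lambda'')+Cs(\lambda)\big)^{2\alpha}dm_\chi\,dm_w\,dm_w ,
\]
which implies the claim.
\end{proof}

Both lower bounds start from a function with small support and low frequency.
Links between such functions and the spectral distribution are familiar in geometric analysis; see \cite{BPS}.
Call a pair $(S,V)$ \emph{admissible} if there is a compactly supported Lipschitz function $\psi\geqslant0$, not identically zero, with
\[
\|\nabla\psi\|\leqslant S\|\psi\|,\qquad\mathrm{vol}\{\psi>0\}\leqslant V .
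\]

\begin{lem}\label{ball}
For each $u>0$, the pair $\big(\rho+\sqrt3u,\ (\sqrt{2\pi ed}\,e^{2\rho/u}/u)^d\big)$ is admissible.
In particular, $\big(2u,(6\sqrt d/u)^d\big)$ is admissible when $u\geqslant6\rho$.
\end{lem}

\begin{proof}
Write the area of the sphere of radius $r$ as $J(r)e^{2\rho r}r^{d-1}$.
The logarithmic derivative of $y^{-1}\sinh y$ is at most $1$, so $J$ is non-increasing by (\ref{polar}).
The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$.
Hence the ball of radius $r_0=d/u$ in $\X$ has at most the stated volume.

Take $\psi=e^{-\rho r}(r_0-r)_+$, where $r$ is the distance to $o$, and let $\psi_0=e^{-\rho r}1_{\{r<r_0\}}$.
Then $|\nabla\psi|\leqslant\rho\psi+\psi_0$.
Both $J$ and $(r_0-r)^2$ are non-increasing on $[0,r_0]$, so Chebyshev's integral inequality for the measure $r^{d-1}dr$ gives
\[
\|\psi\|^2\geqslant\frac{2r_0^2}{(d+1)(d+2)}\|\psi_0\|^2\geqslant\frac{\|\psi_0\|^2}{3u^2}.
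\]
This proves the first claim.
For the second, $\frac16+\sqrt3<2$ and $\sqrt{2\pi e}\,e^{1/3}<6$.
\end{proof}

\begin{prop}\label{bumps}
If $(S,V)$ is admissible and $m\geqslant n$ is an integer, then
\[
R\geqslant\Big(1-\frac nm\Big)\min\Big\{QS^{-2\alpha},\frac{e^{-\alpha}}{mV}\Big\}.
\]
\end{prop}

\begin{proof}
Normalize $\psi$ to be a density, so that $\|\psi\|^2\geqslant1/V$.
Let $g=e^{-tL}\psi$ with $t=\alpha/(2S^2)$; this is again a density.
Jensen's inequality for the spectral measure of $\psi$ gives $\|g\|^2\geqslant e^{-\alpha}\|\psi\|^2$.
Also $\sup_ss^{2\alpha}e^{-2ts^2}=S^{2\alpha}e^{-\alpha}$.
Thus
\[
\|g\|_\alpha^2\leqslant S^{2\alpha}\|g\|^2,\qquad\|g\|^2\geqslant e^{-\alpha}/V .
\]

Choose $\epsilon\in(0,1]$ with $\epsilon^2\|g\|^2/m<QS^{-2\alpha}$.
Take translates $g_{k,j}$ of $g$, for $k\leqslant m$ and $j\leqslant l$, and let $\bar g$ be their average.
For $\omega\in\{1,\ldots,l\}^m$, define the density
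\[
f_\omega=\frac\epsilon m\sum_{k=1}^mg_{k,\omega_k}+(1-\epsilon)\bar g .
\]
Let the translates move apart, and then let $l\to\infty$.
Uniformly in $\omega$, we have $\|f_\omega\|_\alpha^2\to\epsilon^2\|g\|_\alpha^2/m<Q$.
So eventually every $f_\omega$ lies in $\F$.

Give $\omega$ the uniform prior, and reveal which of the $m+1$ mixture components produced each observation.
The $\omega_k$ are then independent under the posterior.
Component $k$ produces no observation with probability at least $1-n/m$.
In that case $\omega_k$ is still uniform, and its contribution to the integrated posterior variance tends to $\epsilon^2\|g\|^2/m^2$.
Hence $R\geqslant(1-n/m)\epsilon^2\|g\|^2/m$.
Take the supremum over the allowed $\epsilon$.
\end{proof}

\begin{prop}\label{sharp}
Let $0<\eta<1$ and $n\geqslant\eta^{-6}$.
Suppose that $(S,\eta^{10}/P)$ is admissible and that $S^{2\alpha}P\leqslant\eta^{4\alpha+6}Q$.
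Then $R\geqslant(1-C\eta)P$.
\end{prop}

\begin{proof}
We may assume that $\eta$ is smaller than a constant depending on $\alpha$.

\emph{Step 1: a flat profile.}
Let $t=\eta^2/(4S^2)$ and $\Omega_a=\{\psi^2>a\}$.
We use Cheeger's level set argument.
By the Cauchy--Schwarz inequality and $1-e^{-2tL}\leqslant2tL$,
\begin{align*}
\int_0^\infty\langle(1-e^{-2tL})1_{\Omega_a},1_{\Omega_a}\rangle\,da
&=\frac12\iint p_{2t}(x,y)\,|\psi(x)^2-\psi(y)^2|\,dx\,dy\\
&\leqslant2\sqrt t\,\|\nabla\psi\|\,\|\psi\|\leqslant\eta\int_0^\infty\mathrm{vol}(\Omega_a)\,da .
\end{align*}
So some level set $\Omega$, of volume $V_0\in(0,\eta^{10}/P]$, has $\|e^{-tL}1_\Omega\|^2\geqslant(1-\eta)V_0$.
Put
\[
\chi=e^{-tL}1_\Omega,\qquad m=\lceil\eta^4/(PV_0)\rceil,\qquad V=mV_0 .
\]
Then $0\leqslant\chi\leqslant1$, $\int\chi=V_0$, $m\geqslant\eta^{-6}$ and $\eta^4\leqslant VP\leqslant2\eta^4$.
Moreover,
\begin{equation}\label{chi}
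(1-\eta)V\leqslant m\|\chi\|^2\leqslant V,\qquad
\frac m{V^2}\|\chi\|_\alpha^2\leqslant\frac{Ct^{-\alpha}}V\leqslant C\eta^{2\alpha+2}Q .
\end{equation}

\emph{Step 2: the prior.}
Let $\ell$ be the optimal filter in (\ref{pinsker}), and define $\gamma$ by $\gamma/(1+\gamma)=(1-\eta)\ell$.
Then $\gamma\leqslant\ell/\eta$ and $\gamma\leqslant(1-\eta)\ell/(1-\ell)$.
Put $w=V\gamma/n$.
Let $\mathcal W$ be Gaussian white noise on $\X$, and let $\xi$ be a measurable version of $x\mapsto\mathcal W(K_{\sqrt w}(\cdot,x))$.
This field has covariance $K_w$.
In the notation of Lemma \ref{field}, (\ref{pinsker}) gives
\[
\sigma^2\leqslant VP/\eta\leqslant2\eta^3,\qquad q\leqslant(1-\eta)VQ .
\]
Define
\[
F_1=V^{-1}\chi\,(1+\xi/2)^2,\qquad F=F_1+\cdots+F_m,\qquad Z=\int F,
\]
where $F_2,\ldots,F_m$ are translates of independent copies of $F_1$.

The parts of $F_1$ that are odd and even in $\xi$ are orthogonal in expectation.
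Lemma \ref{field} and (\ref{chi}) therefore give
\[
\sum_k\E\|F_k\|_\alpha^2\leqslant(1+\eta/2)(1-\eta)Q+C\eta^2Q\leqslant(1-\eta/3)Q .
\]
The variable $(1+\xi(x)/2)^2$ has mean $1+\sigma^2/4$ and variance at most $2\sigma^2$.
Hence
\begin{equation}\label{mom}
\begin{gathered}
\E\|F-\E F\|^2=\sum_k\E\|F_k-\E F_k\|^2\leqslant2\sigma^2/V\leqslant2P/\eta,\\
\E(Z-1)^2\leqslant\sigma^4+2\sigma^2/m\leqslant C\eta^6 .
\end{gathered}
\end{equation}
A Hilbert-valued Gaussian polynomial $T$ of degree at most $2$ satisfies $\E\|T\|^4\leqslant81(\E\|T\|^2)^2$, by hypercontractivity \cite[Ch.~5]{Janson} and Minkowski's inequality.
So $\sum_k\|F_k\|_\alpha^2$ and $\sum_k\|F_k-\E F_k\|^2$ each have variance at most $81/m$ times their squared mean.
As the translates move apart, $\|F\|_\alpha^2$ and $\|F-\E F\|^2$ converge almost surely to these two sums.
By Chebyshev's inequality, we can thus fix the translates so that $\|\E F\|^2\leqslant2/V$ and, with probability at least $1-C\eta^4$,
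\begin{equation}\label{good}
\|F\|_\alpha^2\leqslant(1-\eta/5)Q,\qquad\|F-\E F\|^2\leqslant4P/\eta,\qquad|Z-1|\leqslant\eta/20 .
\end{equation}
When (\ref{good}) holds, $F/Z\in\F$ and $\|F\|^2\leqslant C\eta^{-4}P$.

\emph{Step 3: the Bayes risk.}
Let $n'=(1+\eta)n$, and suppose that we observe $m$ separate Poisson processes with intensities $n'F_k$.
We apply the van Trees argument \cite{GL} to $F_1(x)$ for fixed $x$.

For a real unit vector $e\in L_2$, write $\xi=\theta\phi+\xi^\perp$, where $\theta=\mathcal W(e)$ and $\phi=\sqrt w(\sqrt L)e$.
Then $\theta$ is standard normal and independent of $\xi^\perp$.
Relative to the Poisson law with intensity $n'\chi/V$, the points $x_i$ of the first process have likelihood proportional to $e^{-n'\int F_1}\prod_i(1+\xi(x_i)/2)^2$.
The score for $\theta$ is
\[
U=\sum_i\frac{\phi(x_i)}{1+\xi(x_i)/2}-\frac{n'}V\int\chi\phi\,(1+\xi/2).
\]
Given $\xi$, it has mean zero and variance at most
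\[
\frac{n'}V\int\chi\phi^2\leqslant(1+\eta)\langle\gamma(\sqrt L)e,e\rangle .
\]
This bound holds however large $\xi$ is.

As a function of $\theta$, the likelihood times the prior density is a squared polynomial times a Gaussian function.
We may therefore integrate by parts in $\theta$.
For any square integrable statistic $T$, this gives
\[
\E[(T-F_1(x))(U-\theta)]=\E\,\partial_\theta F_1(x)=\chi(x)\phi(x)/V .
\]
By the Cauchy--Schwarz inequality,
\[
\E(T-F_1(x))^2\geqslant\frac{\chi(x)^2\phi(x)^2}{(1+\eta)V^2\langle(1+\gamma(\sqrt L))e,e\rangle}.
\]
Take $e$ proportional to $K_{\sqrt\gamma/(1+\gamma)}(\cdot,x)$.
By (\ref{diag}) and (\ref{pinsker}), the right side becomes
\[
\frac{\chi(x)^2}{(1+\eta)nV}\int\frac\gamma{1+\gamma}\,d\nu=\frac{1-\eta}{1+\eta}\,\frac{\chi(x)^2}V\,P .
\]
The $F_k$ are independent under the posterior, so their posterior variances add.
Integrating over $x$ and using (\ref{chi}), we find that every estimator $\hat F$, randomized or not, satisfies
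\begin{equation}\label{bayes}
\E\|\hat F-F\|^2\geqslant(1-3\eta)P .
\end{equation}

\emph{Step 4: return to $n$ observations.}
Let $\hat f$ be an estimator with maximal risk $R'$ on $\F$.
Merge the Poisson processes and put the points in random order.
Given $F$ and a total count of at least $n$, the first $n$ points are independent with density $F/Z$.
Apply $\hat f$ to them, using $0$ if there are too few.
Let $\hat F$ be the projection of the result onto the $L_2$-ball with center $\E F$ and squared radius $4P/\eta$.

Let $\mathcal G$ be the event that (\ref{good}) holds and there are at least $n$ points.
Under (\ref{good}), the mean count lies between $(1+\eta/2)n$ and $3n$.
So $\Pr(\mathcal G^c)\leqslant C\eta^4+12/(n\eta^2)\leqslant C\eta^4$.
On $\mathcal G$ the ball contains $F$, and hence
\[
\|\hat F-F\|\leqslant\|\hat f-F/Z\|+2|Z-1|\,\|F\| .
\]
With (\ref{mom}), this gives $\E[\|\hat F-F\|^21_{\mathcal G}]\leqslant(\sqrt{R'}+C\eta\sqrt P)^2$.
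Hypercontractivity and (\ref{mom}) also give $\E\|\hat F-F\|^4\leqslant C(P/\eta)^2$, so $\E[\|\hat F-F\|^21_{\mathcal G^c}]\leqslant C\eta P$.
Comparing with (\ref{bayes}) yields $R'\geqslant(1-C\eta)P$.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem]
The definition of $W$ says that
\begin{equation}\label{bal}
n^{-1}(W/\sqrt d)^d=QW^{-2\alpha}.
\end{equation}
We have $R\leqslant P$ by (\ref{risk}).
Taking $h=1/W$ and using (\ref{Nup}) gives $P\leqslant2QW^{-2\alpha}$.
If $\rho>0$, taking $h=1/\rho$ gives $P\leqslant Q\rho^{-2\alpha}$.
These are the upper bounds in (a) and (c).

\emph{Lower bound in (a).}
Lemma \ref{ball} with $u=6\max\{\rho,W\}$ shows that $(12\max\{\rho,W\},(\sqrt d/W)^d)$ is admissible.
Proposition \ref{bumps} with $m=2n$, together with (\ref{bal}), gives
\[
R\geqslant\tfrac12Q\min\big\{(12\max\{\rho,W\})^{-2\alpha},\ \tfrac12e^{-\alpha}W^{-2\alpha}\big\},
\]
which implies the claim.

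\emph{Lower bound in (c).}
Let $k=\frac15\log(\rho/W)$.
The claim is trivial unless $k\geqslant1$.
Lemma \ref{ball} with $u=\rho/k$ gives the admissible pair $S=(1+2/k)\rho$, $V=(5ke^{2k}\sqrt d/\rho)^d$.
Take $m=\lceil kn\rceil\leqslant2kn$.
By (\ref{bal}) and $\rho/W=e^{5k}\geqslant10k^2e^{2k}$,
\[
\frac{e^{-\alpha}}{mV}\geqslant Q\rho^{-2\alpha}\,\frac{e^{-\alpha}(\rho/W)^{2\alpha+d}}{2k\,(5ke^{2k})^d}\geqslant Q\rho^{-2\alpha}.
\]
Proposition \ref{bumps} now gives $R\rho^{2\alpha}/Q\geqslant(1-1/k)(1+2/k)^{-2\alpha}\geqslant1-(4\alpha+1)/k$.

\emph{Part (b).}
Part (a), applied to $\X$ and to $\R^d$, shows that $P\leqslant C\Pe$.
So we may assume that $\delta$ is smaller than a constant depending on $\alpha$.
Define $\eta<1$ by $\eta^{24\alpha+6}=2(24\delta)^{2\alpha}$, and put $u=12\eta^{-10}\delta W\geqslant6\rho$.
Then $\eta^6\geqslant\delta\geqslant1/n$.
Using $\delta^{-d}\leqslant n$, (\ref{bal}) and $P\leqslant2QW^{-2\alpha}$, we get
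\[
(6\sqrt d/u)^d\leqslant\tfrac12\eta^{10}n(\sqrt d/W)^d\leqslant\eta^{10}/P,\qquad
(2u)^{2\alpha}P\leqslant\eta^{4\alpha+6}Q .
\]
Lemma \ref{ball} and Proposition \ref{sharp} give $R\geqslant(1-C\delta^{\alpha/(12\alpha+3)})P$.

It remains to compare $P$ with $\Pe$.
Let $s_1,s_2$ be the inverse functions of $N(s)$ and $\varpi_ds^d$, in either order.
The corresponding values among $P$ and $\Pe$ are
\[
P_i=\min_{h>0}\Big\{Qh^{2\alpha}+\frac1n\int_0^\infty\ell_h(s_i(y))^2dy\Big\}.
\]
Lemma \ref{weyl} gives $|s_1-s_2|\leqslant7\rho$.
Let $h$ be optimal for $P_2$.
Since $Qh^{2\alpha}\leqslant P_2\leqslant2QW^{-2\alpha}$, we have $h\rho\leqslant C\delta$, and so
\[
\epsilon:=\sup_{0\leqslant a\leqslant1}\big((a+7h\rho)^\alpha-a^\alpha\big)\leqslant C\delta^{\min\{1,\alpha\}}.
\]
For $h'=(1-\epsilon)^{-1/\alpha}h$,
\[
\ell_{h'}(s_1)=\frac{(1-\epsilon-(hs_1)^\alpha)_+}{1-\epsilon}\leqslant\frac{\ell_h(s_2)}{1-\epsilon}.
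\]
Hence $P_1\leqslant(1-\epsilon)^{-2}P_2$.
Since the order was arbitrary, (b) follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{adapt}]
Here $C$ is absolute and $\eta=\eta_n$.
The blocks are orthogonal, so their losses add.
Fix a block $I$, with kernel $K=K_{1_I}$, estimator $Y$ and weight $c\in[0,1]$.
Write $Y=\theta+\varepsilon$ with $\theta=\E Y$, and put
\[
a=\|\theta\|^2,\qquad v=\frac{\nu(I)}n,\qquad r=\frac{av}{a+v},\qquad\zeta=\frac{\|f\|}{\sqrt{\nu(I)}}.
\]
Since $\|cY-Y\|^2\leqslant(1+\eta)v$, the loss always satisfies
\begin{equation}\label{crude}
\|cY-\theta\|^2\leqslant2\|\varepsilon\|^2+4v .
\end{equation}

By (\ref{diag}) and $2f(x)f(y)\leqslant f(x)^2+f(y)^2$,
\begin{equation}\label{hs}
\E K(X_1,X_2)^2\leqslant\nu(I)\|f\|^2=\zeta^2\nu(I)^2 .
\end{equation}
So the covariance operator of $K(\cdot,X_1)$ has Hilbert--Schmidt norm at most $\zeta\nu(I)$.
Also $a\leqslant\min\{\nu(I),\|f\|^2\}$, so $\|K(\cdot,X_i)-\theta\|^2$ differs from $\nu(I)$ by at most $3\zeta\nu(I)$.
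Separating the diagonal and off-diagonal terms of $\|\varepsilon\|^2$, we obtain
\begin{equation}\label{var}
\E(\|\varepsilon\|^2-v)^2\leqslant C\zeta^2v^2,\qquad\E\langle\theta,\varepsilon\rangle^2\leqslant\zeta av .
\end{equation}

\emph{Blocks with $\zeta>\eta^7$.}
By (\ref{crude}), each has risk at most $6v$.
These bounds form a geometric series with sum at most $C\eta^{-15}\|f\|^2/n$.

\emph{Blocks with $n^{-13}\leqslant\zeta\leqslant\eta^7$.}
There are at most $C\eta^{-2}$ of them.
Let $\mathcal A$ be the event $|\|\varepsilon\|^2-v|\leqslant\eta v/2$.
Off $\mathcal A$, the right side of (\ref{crude}) is at most $C(\|\varepsilon\|^2-v)^2/(\eta^2v)$, which has mean at most $C\eta^{-2}\|f\|^2/n$.

If $a\leqslant\eta^2v/36$, then on $\mathcal A$ we have $c=0$, and the loss is $a\leqslant(1+\eta)r$.
Otherwise $v\leqslant C\eta^{-2}r$.
Let $\mathcal B$ be the event $|\langle\theta,\varepsilon\rangle|\leqslant\eta a/4$.
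By (\ref{var}), $\Pr(\mathcal B^c)\leqslant C\zeta\eta^{-4}\leqslant C\eta^3$.
So by (\ref{crude}), the event $\mathcal A\cap\mathcal B^c$ contributes at most $C\eta r$ to the risk.
On $\mathcal A\cap\mathcal B$, the ratio $\|Y\|^2/(a+v)$ is within $\eta/2$ of $1$.
Hence $c\leqslant a/(a+v)$ and $1-c\leqslant(1+3\eta)v/(a+v)$, and the loss is
\[
(1-c)^2a+c^2\|\varepsilon\|^2-2c(1-c)\langle\theta,\varepsilon\rangle\leqslant(1+C\eta)r .
\]

\emph{Blocks with $\zeta<n^{-13}$.}
Here $a\leqslant n\zeta^2v\leqslant\eta v$, so the loss is at most $(1+\eta)r+4\nu(I)1_{\{c\neq0\}}$.
Let $\kappa_{ij}=K(X_i,X_j)/\nu(I)\in[-1,1]$.
If $c\neq0$, then $\sum_{i<j}\kappa_{ij}>\eta n/2>3/2$, so two distinct pairs have $|\kappa_{ij}|>n^{-2}$.
We have $\E\kappa_{12}^2\leqslant\zeta^2$ by (\ref{hs}).
We also have $\E[\kappa_{12}^2\mid X_1]\leqslant\E[|\kappa_{12}|\mid X_1]\leqslant\zeta$ by the Cauchy--Schwarz inequality.
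Thus $\E\kappa_{ij}^2\kappa_{i'j'}^2\leqslant\zeta^3$ for distinct pairs, and $\Pr(c\neq0)\leqslant n^{12}\zeta^3$.
The excess risks $4n^{12}\zeta\|f\|^2$ form a geometric series with sum at most $C\eta^{-1}\|f\|^2/n$.

Altogether,
\[
\E\|\tilde f-f\|^2\leqslant(1+C\eta)\sum_kr_k+C\eta^{-15}\|f\|^2/n .
\]
Given a non-increasing $\ell$, let $l_k$ be its value at the left end of $I_k$.
Then $r_k\leqslant(1-l_k)^2a_k+l_k^2v_k$.
We have $\ell\leqslant l_k$ on $I_k$, $\ell\geqslant l_k$ on $I_{k-1}$, and $v_k=(1+\eta)v_{k-1}$.
So $\sum_kr_k\leqslant(1+\eta)M(\ell,f)$, which proves the oracle inequality.

For $f\in\F$, splitting the spectrum at $s$ and using (\ref{diag}) gives $\|f\|^2\leqslant N(s)+Qs^{-2\alpha}$.
Let $W_1=n^{-1/(2\alpha+d)}W$ be the value of $W$ for one observation.
Taking $s=\max\{\rho,W_1\}$ gives
\begin{equation}\label{R0}
R_0\leqslant2Q\max\{\rho,W_1\}^{-2\alpha}.
\end{equation}
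By Theorem \ref{main}(a), $R_0/n\leqslant C_\alpha n^{-d/(2\alpha+d)}P\leqslant C_\alpha n^{-1/(2\alpha+1)}P$.
The last claim follows.
\end{proof}

\begin{proof}[\bf Proof of the Corollary]
The number $R_0$ is at least the minimax risk for one observation.
By (\ref{R0}) and Theorem \ref{main}(a), $R/R_0$ therefore equals
\[
\left(\frac{\max\{\rho/W,\ n^{-1/(2\alpha+d)}\}}{\max\{\rho/W,\ 1\}}\right)^{2\alpha}
\]
up to a factor depending only on $\alpha$.
Since $d\leqslant2\alpha+d\leqslant(2\alpha+1)d$, this tends to zero exactly when $\delta$ does.
In that case $n\to\infty$, and Theorems \ref{main}(b) and \ref{adapt} apply.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{hyp}]
Let $\lambda(V)$ be the first Dirichlet eigenvalue of a ball of volume $V$ and radius $r$, and put
\[
\Phi(V)=\rho^2+\frac{\pi ed}2V^{-2/d}.
\]
We first show that $\lambda(V)\sim\Phi(V)$ uniformly in $V$.

On the ball, the distance $t$ to the center satisfies $\Delta t\geqslant2\rho\coth r$.
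Integrating against $\psi^2$ by parts gives $\lambda(V)\geqslant\rho^2\coth^2r$.
Conversely, let $b=d^{-1/2}\tanh r$, and take $\psi=(\sinh t)^{-\rho}\sin(\pi(r-t)/b)$ for $r-b\leqslant t\leqslant r$ and $\psi=0$ elsewhere.
Since $\tanh(r-b)\geqslant\tanh r-b$,
\[
\|\nabla\psi\|/\|\psi\|\leqslant\rho\coth(r-b)+\pi/b=(1+o(1))\,\rho\coth r .
\]
Let $\omega_d$ be the volume of the Euclidean unit ball.
Then
\[
\frac{\omega_d\sinh^dr}{\cosh r}\leqslant V\leqslant\omega_d\sinh^dr,\qquad\rho^2\omega_d^{2/d}\sim\frac{\pi ed}2 .
\]
As $\cosh^{2/d}r-1\leqslant d^{-1}\cosh^2r$, it follows that $\Phi(V)\sim\rho^2\coth^2r$.
So $\lambda(V)\sim\Phi(V)$, and $(S,V)$ is admissible for some $S$ with $S^2\sim\Phi(V)$.

Define $x_0$ by $x_0\Phi(1/x_0)^\alpha=Q$.
Let $f\in\F$ and $x=\|f\|^2$.
The function $(f-x/d)_+$ vanishes outside a set of volume at most $d/x$, and its norm is at least $(1-d^{-1/2})\|f\|$.
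By the Faber--Krahn inequality on $\HH_d$ \cite[Ch.~IV]{Chavel}, its Rayleigh quotient is at least $\lambda(d/x)$.
Since $\alpha\geqslant1$, Jensen's inequality gives
\[
(Q/x)^{1/\alpha}\geqslant\|\nabla f\|^2/x\geqslant(1-o(1))\,\Phi(1/x).
\]
As $\Phi(1/x)$ increases with $x$, we conclude that $R\leqslant R_0\leqslant(1+o(1))x_0$.

Now apply Proposition \ref{bumps} with $m=dn$ and $V=e^{-\alpha}/(mx_0)$.
Since $m^{1/d}\to1$, we have $\Phi(V)\sim\Phi(1/x_0)$, and so $R\geqslant(1-o(1))x_0$.

Finally, put $\Phi_0=\Phi(1/x_0)$ and $y=W^2/\Phi_0$.
Substituting $x_0=Q\Phi_0^{-\alpha}$ into the definition of $\Phi$ gives
\[
1=\frac{\rho^2}{\Phi_0}+\frac{\pi e}2\,n^{-2/d}\,y^{1+2\alpha/d}.
\]
So $y$ is bounded, and $n^{-2/d}y^{1+2\alpha/d}=y+o(1)$.
Hence $\Phi_0\sim\rho^2+\frac{\pi e}2W^2$.
\end{proof}

\section{Conclusion}
Earlier bounds for density estimation on symmetric spaces of non-compact type gave the order of the risk in $n$ on one space at a time.
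We have found the risk for all spaces, radii and sample sizes up to a factor depending only on the smoothness.
We have also shown that a data-driven kernel is asymptotically exactly minimax along every sequence of problems in which the relative risk $R/R_0$ tends to zero.
The exponent in Theorem \ref{main}(b) has not been optimized.
We have not found the exact constant when $W$ is comparable to $\rho$ or when $n^{1/d}$ stays bounded, apart from the cases in Theorems \ref{main}(c) and \ref{hyp}.
In particular, it remains open how the constant $\pi e/2$ changes into $2\pi/e$ as $n^{1/d}$ grows from $1$ to infinity.

\end{document}
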